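# Bounding the efficiency of unbiased MCMC using the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators built from coupled Markov chains are routinely compared with the asymptotic variance of the ergodic average. We ask whether a well-chosen coupling can beat this benchmark, and by how much. For every Markovian coupling, lag and averaging window, we show that the asymptotic variance is at most four times the product of the variance of the unbiased estimator and its expected number of transitions. The constant four is optimal, and is approached by a random walk Metropolis algorithm. If a coupled transition counts as two and the lag is one, the optimal constant is two. The inequality requires no rate of ergodicity and no second moment of the test function. It therefore gives a criterion for the central limit theorem, which is also necessary for square integrable functions on countable spaces. No such inequality holds for non-Markovian couplings.

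## 1 Introduction

### 1.1 Ergodic averages and the Poisson equation

Let $P$ be a Markov kernel with invariant distribution $\pi$ on a standard Borel space $\mathbb X$. Let $(X_t)_{t\ge0}$ be a chain with kernel $P$ and initial distribution $\pi_0$, and write $\pi_t=\pi_0P^t$. For a test function $h\in L^1(\pi)$, put $h_0=h-\pi(h)$. The precision of Markov chain Monte Carlo (MCMC) is described by the central limit theorem (CLT)

$$
n^{-1/2}\sum_{t=0}^{n-1}h_0(X_t)\overset{d}{\to}\mathrm{Normal}(0,v(P,h)).\tag{1.1}
$$

If $g$ solves the Poisson equation $g-Pg=h_0$, this sum is a martingale plus a boundary term (Gordin and Lifšic, 1978). That leads to the expression

$$
v(P,h)=\mathbb E_\pi\big[\{g(X_1)-Pg(X_0)\}^2\big].\tag{1.2}
$$

### 1.2 Unbiased MCMC and its benchmark

Two coupled chains that meet exactly yield an unbiased estimator of $\pi(h)$ (Glynn and Rhee, 2014; Jacob et al., 2020; Vanetti and Doucet, 2020). Its *inefficiency* is its variance times its expected cost (Glynn and Whitt, 1992). The corresponding number for the ergodic average is $v(P,h)$. Douc et al. (2026) derive the unbiased estimators from the Poisson equation, and construct unbiased estimators of $v(P,h)$ so that the two numbers can be compared.

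The available theory bounds the inefficiency from above, or shows that $v(P,h)$ can be approached. See Jacob et al. (2020), Middleton et al. (2020), Douc et al. (2026, Proposition 19) and, for a related estimator, Kahalé (2022). Papp and Power (2026a) give sharp upper bounds for contractive couplings, and Papp and Power (2026b) use $v(P,h)$ as the target of a tuning procedure.

However, $v(P,h)$ depends only on $P$ and $h$, while the user is also free to design the coupling. Can this freedom make unbiased MCMC more efficient than the ergodic average, and is the gain limited? In the extreme case, can unbiased MCMC have finite variance and finite expected cost when the CLT fails? Douc et al. (2026, Remark 18) observe that their sufficient condition for finite variance is stronger than their sufficient condition for the CLT, but this does not decide the question. We know of no earlier lower bound that covers all Markovian couplings.

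### 1.3 Contributions

In Section 2 we bound $v(P,h)$ by the variance of the unbiased estimator times an explicit function of the mean meeting time and the run length. This rules out the extreme case. In Section 3 we deduce that the gain is at most a factor of four, and show that a Metropolis algorithm approaches this factor. We also identify chains for which no gain is possible, and show that the bound fails for non-Markovian couplings. Section 4 discusses limitations. The proofs are in Appendix A.

## 2 Meeting times and the asymptotic variance

### 2.1 Lagged chains

A *Markovian coupling* is a kernel $\bar P$ on $\mathbb X\times\mathbb X$ such that $\bar P(x,y;\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$. We require that two chains stay equal once they are equal.

**Definition 1.** Fix integers $L\ge1$ and $0\le k\le\ell$. Draw $X_0\sim\pi_0$ and generate $X_1,\dots,X_L$ with $P$. Draw $Y_0\sim\pi_0$ independently, and generate $(X_t,Y_{t-L})_{t\ge L}$ with $\bar P$. Set

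$$
\tau=\inf\{t>L:X_t=Y_{t-L}\},\qquad m=\mathbb E[\tau],\qquad \Delta_t=h(X_t)-h(Y_{t-L})\quad(t\ge L).
$$

The unbiased MCMC estimator is

$$
H=\frac1{\ell-k+1}\sum_{t=k}^{\ell}\Big\{h(X_t)+\sum_{j\ge1}\Delta_{t+jL}\Big\}.
$$

This is the estimator $H_{k:\ell}$ of Douc et al. (2026, Definition 16). Our assumption involves first moments only.

**Assumption 2.**

1. Two chains started from $\pi\otimes\pi_0$ and evolving with $\bar P$ meet almost surely, and $m<\infty$.
2. The function $h$ is integrable under $\pi$ and under each $\pi_t$, and $\sum_{t\ge L}\mathbb E|\Delta_t|<\infty$.

Under this assumption $H$ is unbiased, and

$$
g=\sum_{s\ge0}\{P^sh-\pi_s(h)\}\tag{2.1}
$$

solves the Poisson equation $\pi$-almost everywhere (Lemma A.1). We define $v(P,h)\in[0,\infty]$ by (1.2) with this $g$.

### 2.2 The main inequality

Define

$$
K(m,\ell)=\begin{cases}\big(\sqrt m+\sqrt{m-1}\big)^2,&\ell\le m+\sqrt{m(m-1)},\\[4pt] \dfrac{\ell(\ell-1)}{\ell-m},&\text{otherwise.}\end{cases}
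$$

**Theorem 3.** *Under Assumption 2,*

$$
v(P,h)\le K(m,\ell)\,\mathrm{var}(H).\tag{2.2}
$$

*If $\mathrm{var}(H)<\infty$, the CLT (1.1) holds for the chain started from $\pi_0$ or from $\pi$.*

The constant depends on the coupling only through $m$, whatever the tails of $\tau$.

**Remark 4.** If $\pi_0$ is a point mass, the same proof allows $m$ to be replaced by $m^\circ=\mathbb E[\tau^\circ]\le m$, where $\tau^\circ=\inf\{t\ge L:X_t=Y_{t-L}\}$. Theorem 8 shows that $K(m^\circ,0)$ is optimal for every value $m^\circ>1$.

We outline the argument. The martingale increments $Z_1,Z_2,\dots$ of $H$ satisfy $\sum_t\mathbb E[Z_t^2]\le\mathrm{var}(H)$. We start a new chain at every time, in the spirit of Propp and Wilson (1996), and couple it to the chain started $L$ steps earlier. At a fixed late time, these pairs provide one copy of each of $Z_1,Z_2,\dots$. The copies telescope to the increment $g(X_1)-Pg(X_0)$ of a stationary chain.

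The triangle inequality, as used in the coupling-based dependence theory of Wu (2005), would now give $\sqrt{v(P,h)}\le\sum_t\|Z_t\|_{L^2}$. The variance of $H$ does not control this series. We use instead that each pair is independent of the number of older pairs that have not met at its birth. An argument of Khas'minskii (1959) bounds an exponential moment of that number in terms of $m$ alone. A weighted Cauchy–Schwarz inequality, as in proofs of Hardy's inequality, then gives (2.2).

### 2.3 Interpretation and verification of Assumption 2

For bounded $h$, the second part of the assumption follows from the first. Both parts hold under the conditions for unbiasedness in Douc et al. (2026, Theorem 17). These require $\kappa>1$ moments of the meeting time from $\pi\otimes\pi$, a bounded density $\mathrm d\pi_0/\mathrm d\pi$, and $h\in L^q(\pi)$ with $q>\kappa/(\kappa-1)$. Indeed, $\mathbb P(\tau>t)=O(t^{-\kappa})$ in that case, and Hölder's inequality gives the summable bound $\mathbb E|\Delta_t|=O(t^{-\kappa(1-1/q)})$.

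Apart from almost sure meeting and the integrability of $h$, the CLT criterion in Theorem 3 refers only to the lagged chains that a user simulates. On countable spaces it is also necessary.

**Proposition 5.** *Let $P$ be irreducible, aperiodic and positive recurrent on a countable space, and let $h\in L^2(\pi)$. Take $\pi_0=\delta_x$, $L=1$ and $k=\ell=0$. Then $n^{-1/2}\sum_{t<n}h_0(X_t)$ has a centred Normal limit if and only if some Markovian coupling satisfies Assumption 2 and $\mathrm{var}(H)<\infty$. In that case, one can use chains that move independently until they meet.*

## 3 Efficiency of unbiased MCMC

### 3.1 Lower bounds

Let a transition of $P$ cost one unit, and a transition of $\bar P$ up to the meeting time cost $c$ units. The inefficiency of $H$ is then

$$
\mathrm{Ineff}_c=\mathbb E\big[\max(\tau,\ell)+(c-1)(\tau-L)\big]\,\mathrm{var}(H).
$$

Papp and Power (2026a) use $c=1$, and Douc et al. (2026) use $c=2$.

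**Corollary 6.** *Under Assumption 2:*

1. *$\mathrm{Ineff}_2\ge\mathrm{Ineff}_1\ge v(P,h)/4$ for all $k,\ell,L$.*
2. *$\mathrm{Ineff}_2\ge v(P,h)/2$ if $L=1$ or $\ell\ge m+L-1$.*
3. *$\mathrm{Ineff}_1\ge(1-m/\ell)\,v(P,h)$ if $\ell>m$.*

The second part covers the tuning $k=L$, $\ell=5L$ of Douc et al. whenever $m\le4L+1$. The third shows that substantial gains can only come from runs whose length is comparable to the meeting time.

A second bound involves the conditional variance $\sigma^2(x)=\int P(x,\mathrm dx')\{g(x')-Pg(x)\}^2$, which satisfies $\pi(\sigma^2)=v(P,h)$.

**Proposition 7.** *Under Assumption 2, $\mathrm{Ineff}_1\ge\pi(\sigma)^2$. In particular, $\mathrm{Ineff}_1\ge v(P,h)$ if $\sigma$ is constant.*

For example, $\sigma$ is constant for a Gaussian AR(1) process with $h(x)=x$. In this standard test case, no Markovian coupling and no tuning can improve on the ergodic average.

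### 3.2 Illustration and optimality of the constants

Consider the target $\pi(j)=(1-\rho)\rho^j$ on $\{0,1,2,\dots\}$, with $0<\rho<1$. The Metropolis algorithm with proposals $\pm1$ can be written as

$$
X_{t+1}=\max(X_t+U_{t+1},0),
$$

where the $U_t$ are independent and equal $1$, $-1$ and $0$ with probabilities $\rho/2$, $1/2$ and $(1-\rho)/2$. We couple two chains by using the same variable $U$ in both. We take $\pi_0=\delta_0$, $L=1$ and $k=\ell=0$.

**Theorem 8.** *In this example, Assumption 2 holds for all $h\in L^1(\pi)$, and $m^\circ=1/(1-\rho)$.*

1. *For $h(j)=\theta^j$ with $1<\theta<\rho^{-1/2}$, and $c\in\{1,2\}$,*
$$
\lim_{\theta\uparrow\rho^{-1/2}}\frac{v(P,h)}{\mathrm{var}(H)}=K(m^\circ,0),\qquad \lim_{\rho\uparrow1}\ \lim_{\theta\uparrow\rho^{-1/2}}\frac{\mathrm{Ineff}_c}{v(P,h)}=\frac c4.
$$
2. *For $h(j)=j^2$, $\ \lim_{\rho\uparrow1}\mathrm{Ineff}_2/v(P,h)=5/7$.*

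Thus the constants $1/4$ and $1/2$ in Corollary 6 are optimal, even among reversible chains. The second part shows that a gain does not require a rapidly growing test function. For the second moment, removing the bias saves about $29\%$ of the computing budget when $\rho$ is close to one, with both chains paid for in full.

### 3.3 Non-Markovian couplings

The estimator $H$ can be defined for any coupling of the two path distributions, with $\tau$ the first time after $L$ from which the lagged paths agree forever. In this generality the gain is unbounded.

**Proposition 9.** *For every $\eta>0$, there are a uniformly ergodic kernel on a finite space, a function $h$ with $v(P,h)>0$, and a coupling of two chains started at the same point, with the following property. For $L=1$ and $k=\ell=0$, the estimator $H$ is unbiased, $\mathbb E[\tau]\le4$, and $\mathrm{var}(H)\le\eta\,v(P,h)$.*

## 4 Discussion

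The asymptotic variance is not a lower bound on the inefficiency of unbiased MCMC, but it is one up to a universal constant. Once an implementation is close to $v(P,h)$, a better Markovian coupling can bring only a bounded further gain. Theorem 3 also turns the ordinary output of unbiased MCMC into an estimable upper bound on $v(P,h)$. This complements the estimators of $v(P,h)$ in Douc et al. (2026), which require further coupled runs.

Two constants are not settled here. When $c=2$, $L\ge2$ and $\ell<m+L-1$, we prove only the factor $1/4$, and do not know whether $1/2$ holds. We also do not claim that the second branch of $K$ is optimal.

The independent initialization in Definition 1 cannot simply be dropped. If $\pi_0=\pi$, $Y_0=X_L$ and $k=\ell=0$, then $H=h(X_0)$ however slowly the chain mixes. Estimators with random truncation or added control variates are outside our scope.

## A Theoretical results

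Assumption 2 is in force in Sections A.1–A.4. By the coupling inequality, its first part implies that $\pi_t\to\pi$ in total variation. It also implies that $P^t(x,\cdot)\to\pi$ in total variation for $\pi$-almost all $x$, so the stationary chain is ergodic. The functions $P^sh$ are defined almost everywhere under $\pi$ and under each $\pi_t$, and we set them to zero where they are undefined.

### A.1 The Poisson equation and the increments of $H$

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and $Y_0,\dots,Y_{\max(t-L,0)}$.

**Lemma A.1.** *We have $\mathbb E[H]=\pi(h)$. At $\pi$-almost every point, the series (2.1) converges absolutely, $P|g|$ is finite, $Pg=\sum_{s\ge0}\{P^{s+1}h-\pi_s(h)\}$, and $g-Pg=h_0$.*

*Proof.* Let $h^M$ be $h$ truncated to $[-M,M]$. Truncation is 1-Lipschitz, so

$$
|\pi_{t+jL}(h^M)-\pi_{t+(j-1)L}(h^M)|\le\mathbb E|\Delta_{t+jL}|.
$$

Summing over $j\ge1$ and then letting $M\to\infty$ gives $|\pi(h)-\pi_t(h)|\le\sum_{j\ge1}\mathbb E|\Delta_{t+jL}|$. Hence $\pi_t(h)\to\pi(h)$, and $\mathbb E[H]=\pi(h)$ follows by telescoping.

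Let $\psi=\sum_s|P^sh-\pi_s(h)|$. For $t\ge L$, the variable

$$
V_t=\sum_{s\ge0}|P^sh(X_t)-P^sh(Y_{t-L})|=\sum_{s\ge0}\big|\mathbb E[\Delta_{t+s}\mid\mathcal F_t]\big|
$$

is integrable. Since $Y_0\sim\pi_0$ is independent of $X_L$, Jensen's inequality gives $\pi_L(\psi)\le\mathbb E[V_L]$. From $\psi(X_t)\le\psi(Y_{t-L})+V_t$ we obtain $\pi_{jL}(\psi)<\infty$ for all $j\ge1$.

Thus $\psi$ is finite $\pi_{jL}$-almost everywhere, and $P\psi$ is finite $\pi_{jL-1}$-almost everywhere. By convergence in total variation, both are finite $\pi$-almost everywhere. Fubini's theorem gives the formula for $Pg$. Finally $g-Pg=h-\lim_sP^sh=h_0$, since $P^sh-\pi_s(h)\to0$ wherever $\psi$ is finite. ∎

Let $p_t=\mathbf 1(k\le t\le\ell)/(\ell-k+1)$ and $a_t=\sum_{j\ge0}p_{t-jL}\in[0,1]$, for $t\in\mathbb Z$. Then

$$
H=\sum_{t}p_th(X_t)+\sum_{t\ge L}a_{t-L}\Delta_t,\qquad a_t-a_{t-L}=p_t,\qquad \sum_{i=0}^{L-1}a_{n-i}=1\quad(n\ge\ell).\tag{A.1}
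$$

Put $e_s(x,x')=P^sh(x')-P^{s+1}h(x)$. On the set where $\sum_s|e_s|<\infty$, define

$$
d_t=\sum_{s\ge0}a_{t+s}e_s,\qquad D=\sum_{s\ge0}e_s,
$$

and set these functions to zero elsewhere. By Lemma A.1, $D(X_0,X_1)=g(X_1)-Pg(X_0)$ almost surely for a stationary chain.

**Lemma A.2.** *For $t\ge1$, the increment $Z_t=\mathbb E[H\mid\mathcal F_t]-\mathbb E[H\mid\mathcal F_{t-1}]$ satisfies*

$$
Z_t=d_t(X_{t-1},X_t)-\mathbf 1(t>L)\,d_{t-L}(Y_{t-L-1},Y_{t-L}).\tag{A.2}
$$

*It vanishes on $\{t>\max(\tau^\circ,\ell)\}$. Moreover $\sum_{t\ge1}\mathbb E[Z_t^2]\le\mathrm{var}(H)$, with equality if $\pi_0$ is a point mass.*

*Proof.* Write $\partial_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. This operator annihilates $\mathcal F_{t-1}$-measurable variables. Since the coupling is Markovian, $\partial_th(X_{t+s})=e_s(X_{t-1},X_t)$ for $s\ge0$, and when also $t+s\ge L$,

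$$
\partial_t\Delta_{t+s}=e_s(X_{t-1},X_t)-\mathbf 1(t>L)\,e_s(Y_{t-L-1},Y_{t-L}).
$$

The $L^1$ norms of the left side are summable in $s$. It follows that $\sum_s\mathbb E|e_s(X_{t-1},X_t)|<\infty$ for $t\le L$. As $X$ and $Y$ have the same distribution, induction in steps of $L$ extends this to all $t$. We may therefore apply $\partial_t$ term by term in (A.1), which gives (A.2).

If $t>\ell$ and $t>L$, then $d_t=d_{t-L}$ by (A.1). If in addition $t>\tau^\circ$, the two transitions in (A.2) coincide, so $Z_t=0$. The last statement follows from orthogonality of martingale increments and from $H=\mathbb E[H\mid\mathcal F_0]+\sum_{t\ge1}Z_t$. ∎

### A.2 Chains started at every time

Since $\mathbb X$ is standard Borel, there is a Markov kernel $Q$ such that

$$
\bar P(x,y;\mathrm dx',\mathrm dy')=P(x,\mathrm dx')\,Q(x,y,x';\mathrm dy').
$$

We construct a chain $(W_s^*)_{s\ge0}$ and, for each $i\ge0$, a chain $(W_s^i)_{s\ge i}$ born at time $i$. The *parent* of $W^i$ is $W^{i-L}$ if $i\ge L$, and $W^*$ otherwise. Draw $W_0^*\sim\pi$. For $s=0,1,\dots$, perform the following steps, with fresh randomness for each draw.

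1. Draw $W_s^s\sim\pi_0$.
2. Draw $W_{s+1}^*\sim P(W_s^*,\cdot)$.
3. For $i=0,\dots,s$ in this order, draw $W_{s+1}^i\sim Q(x,W_s^i,x';\cdot)$, where $x$ and $x'$ are the states of the parent of $W^i$ at times $s$ and $s+1$.

Let $\mathcal G_s$ be generated by everything drawn before $W_s^s$, and let $\mathcal G_s^+$ include $W_s^s$ as well. By induction on $i$, conditionally on $\mathcal G_s^+$, each chain moves according to $P$ and each parent–child pair moves according to $\bar P$. This has two consequences.

**(i)** Define *pair $i$* by $X_t^i=W_{i+t}^i$ and $Y_t^i=W_{i+L+t}^{i+L}$ for $t\ge0$. Conditionally on $\mathcal G_i$, it has the distribution of $(X,Y)$ in Definition 1. In particular, pair $i$ is independent of $\mathcal G_i$. We write $\tau^i$ for its meeting time and $Z_t^i$ for the right side of (A.2) evaluated on it.

**(ii)** For $i<L$, the process $(W_s^*,W_s^i)_{s\ge i}$ is a chain with kernel $\bar P$ started from $\pi\otimes\pi_0$. Hence the events

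$$
\Omega_n=\{W_{n-1}^i=W_{n-1}^*\text{ for all }i<L\},\qquad n\ge L,
$$

satisfy $\mathbb P(\Omega_n)\to1$.

**Lemma A.3.** *For $n\ge\max(\ell,L)$, almost surely on $\Omega_n$,*

$$
S_n:=\sum_{i=0}^{n-1}Z_{n-i}^i=D(W_{n-1}^*,W_n^*).
$$

*Proof.* By (A.2),

$$
Z_{n-i}^i=d_{n-i}(W_{n-1}^i,W_n^i)-\mathbf 1(i+L<n)\,d_{n-i-L}(W_{n-1}^{i+L},W_n^{i+L}).
$$

The sum telescopes to $\sum_{i<L}d_{n-i}(W_{n-1}^i,W_n^i)$. On $\Omega_n$, these $L$ transitions all equal that of $W^*$. Finally $\sum_{i<L}d_{n-i}=D$, by the last identity in (A.1). ∎

Let

$$
N_s=\sum_{i=0}^{s-1}\mathbf 1(\tau^i>s-i)
$$

count the pairs born before time $s$ that have not met by time $s$. This variable is $\mathcal G_s$-measurable. Indeed, the $i$th indicator equals one if $s-i\le L$, and otherwise it involves only chains born before $s$, observed up to time $s$. By (i), **$N_s$ is independent of pair $s$**.

If $\pi_0$ is a point mass, then $W_s^s$ is deterministic and the same conclusion holds with $\tau^\circ$ in place of $\tau$. This is the only change needed for Remark 4.

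**Lemma A.4.** *Let $r>m$ and $\lambda=r/(r-1)$. Then $\mathbb E[\lambda^{N_s}]\le(r-1)/(r-m)$ for all $s\ge0$.*

*Proof.* We use induction on $s$, starting from $N_0=0$. Fix $s\ge1$ and put $I_i=\mathbf 1(\tau^i>s-i)$ for $i<s$. Then

$$
\lambda^{N_s}=1+(\lambda-1)\sum_{i=0}^{s-1}I_i\,\lambda^{I_0+\dots+I_{i-1}}.
$$

A pair that has not met by time $s$ has not met by time $i<s$, so $I_0+\dots+I_{i-1}\le N_i$. Since $I_i$ is a function of pair $i$, it is independent of $N_i$. Using the induction hypothesis and $\sum_{t\ge1}\mathbb P(\tau>t)=m-1$, we obtain

$$
\mathbb E[\lambda^{N_s}]\le1+\frac1{r-1}\sum_{i<s}\mathbb P(\tau>s-i)\,\mathbb E[\lambda^{N_i}]\le1+\frac{m-1}{r-m}=\frac{r-1}{r-m}.\qquad∎
$$

### A.3 Proof of Theorem 3

We may assume $\mathrm{var}(H)<\infty$. Fix a real number $r>m$ with $r\ge\ell$, let $\lambda=r/(r-1)$, and let $n\ge\max(\ell,L)$. By Lemma A.2, $Z_{n-i}^i$ can be nonzero only for $i$ in one of the sets

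$$
\mathcal O=\{0\le i<n-\ell:\tau^i\ge n-i\},\qquad\mathcal Y=\{i:n-\ell\le i<n\}.
$$

Let $\nu=|\mathcal O|$. If $j\in\mathcal O$ and $j<i<n$, then $\tau^j>i-j$, so pair $j$ is counted in $N_i$. Consequently, the values of $N_i$ at the successive elements of $\mathcal O$ are at least $0,1,\dots,\nu-1$, and $N_i\ge\nu$ on $\mathcal Y$. As $1-1/\lambda=1/r$ and $|\mathcal Y|=\ell\le r$,

$$
\sum_{i\in\mathcal O\cup\mathcal Y}\frac1{r\lambda^{N_i}}\le\frac1r\sum_{u=0}^{\nu-1}\lambda^{-u}+\frac\ell r\lambda^{-\nu}\le(1-\lambda^{-\nu})+\lambda^{-\nu}=1.
$$

The Cauchy–Schwarz inequality now gives, almost surely,

$$
S_n^2\le\sum_{i=0}^{n-1}r\lambda^{N_i}(Z_{n-i}^i)^2.
$$

In each term, $N_i$ is independent of $Z_{n-i}^i$. By Lemmas A.2 and A.4,

$$
\mathbb E[S_n^2]\le\frac{r(r-1)}{r-m}\sum_{t=1}^n\mathbb E[Z_t^2]\le\frac{r(r-1)}{r-m}\,\mathrm{var}(H).
$$

For $M>0$, Lemma A.3 and the stationarity of $W^*$ yield

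$$
\mathbb E_\pi\big[\min\{D(X_0,X_1)^2,M\}\big]\le\mathbb E[S_n^2]+M\,\mathbb P(\Omega_n^c).
$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $v(P,h)$ is at most $\mathrm{var}(H)$ times

$$
\frac{r(r-1)}{r-m}=2m-1+(r-m)+\frac{m(m-1)}{r-m}.\tag{A.3}
$$

This function of $r$ decreases up to $m+\sqrt{m(m-1)}$ and increases afterwards. Its infimum over the admissible $r$ is therefore $K(m,\ell)$, which proves (2.2).

For the stationary chain, Lemma A.1 gives

$$
\sum_{t=0}^{n-1}h_0(X_t)=\sum_{t=1}^nD(X_{t-1},X_t)+g(X_0)-g(X_n).
$$

The summands on the right are stationary, ergodic martingale differences with finite variance $v(P,h)$. Such a sequence satisfies the CLT with that variance (Billingsley, 1961). The boundary term is bounded in probability, so (1.1) holds under $\pi$. It also holds under $\pi_0$, because the chains started from $\pi$ and $\pi_0$ can be coupled to agree after a finite time. ∎

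### A.4 Proofs of the lower bounds on the inefficiency

*Proof of Corollary 6.* In the first case of its definition, $K(m,\ell)\le4m-2$. In the second case $\ell-m>\sqrt{m(m-1)}$, so (A.3) with $r=\ell$ gives $K(m,\ell)\le2m-1+2(\ell-m)<2\ell$. Thus

$$
K(m,\ell)\le2\max(2m-1,\ell).
$$

For $c=1$ the expected cost is at least $\max(m,\ell)$, which proves the first part. For $c=2$ it is at least $\max(m,\ell)+m-L$. Under either condition in the second part, this is at least $\max(2m-1,\ell)$. For the third part, take $r=\ell$ in (A.3) and bound the cost below by $\ell$. ∎

*Proof of Proposition 7.* The event $\Omega_n$ belongs to $\mathcal G_{n-1}^+$. By Lemma A.3 and the conditional Minkowski inequality,

$$
\mathbf 1_{\Omega_n}\,\sigma(W_{n-1}^*)\le\sum_{i<n}\mathbb E\big[(Z_{n-i}^i)^2\mid\mathcal G_{n-1}^+\big]^{1/2}.
$$

The $i$th term vanishes outside $\{\max(\tau^i,\ell)\ge n-i\}$, an event which also belongs to $\mathcal G_{n-1}^+$. Taking expectations and applying the Cauchy–Schwarz inequality,

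$$
\mathbb E\big[\mathbf 1_{\Omega_n}\sigma(W_{n-1}^*)\big]^2\le\sum_{t\ge1}\mathbb P(\max(\tau,\ell)\ge t)\,\sum_{t\ge1}\mathbb E[Z_t^2]\le\mathrm{Ineff}_1.
$$

Replace $\sigma$ by $\min(\sigma,M)$ on the left, and let $n\to\infty$ and then $M\to\infty$. ∎

### A.5 Proof of Proposition 5

Sufficiency is Theorem 3. For necessity, let $T_x=\inf\{t\ge1:X_t=x\}$ and $S=\sum_{t<T_x}h_0(X_t)$. We use the following characterization from Bednorz et al. (2008), applied to the atom $\{x\}$. For $P$ and $h$ as in the proposition, the CLT holds if and only if $\mathbb E_x[S^2]<\infty$.

The chain $(\tilde X,\tilde Y)$ with two independent coordinates is irreducible and positive recurrent. Let $T\ge0$ be its hitting time of $(x,x)$. If $0\le f\in L^1(\pi\otimes\pi)$, the sum of $f$ over an excursion from $(x,x)$ has finite mean. For the chain started at $(x,x)$, the period from time $n$ to the next visit to $(x,x)$ lies within the first $n$ excursions. Hence

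$$
\mathbb E\sum_{t<T}f(\tilde X_t,\tilde Y_t)<\infty\tag{A.4}
$$

for any initial distribution bounded by a multiple of $P^n(x,\cdot)\otimes P^n(x,\cdot)$ for some $n$. This covers all point masses. It also covers $P(x,\cdot)\otimes\delta_x$, by taking $n$ with $P^{n-1}(x,x)P^n(x,x)>0$.

Let $\bar P$ move the chains independently until they meet. It agrees with the product chain up to the meeting, which occurs no later than $T$. Assumption 2 follows from recurrence, from $\pi_t\le\pi/\pi(x)$, and from (A.4) with $f(y,z)=1+|h(y)|+|h(z)|$. Here $d_t=D$ for all $t\ge1$, so Lemma A.2 gives

$$
\mathrm{var}(H)=\sigma^2(x)+\mathbb E\sum_{1\le t<\tau^\circ}\{\sigma^2(X_t)+\sigma^2(Y_{t-1})\}.
$$

By (A.4), it remains to prove that $\pi(\sigma^2)<\infty$.

The two coordinates have the same conditional distribution after $T$. Therefore (2.1) and (A.4) give

$$
g(y)-g(x)=\mathbb E_{y,x}\sum_{t<T}\{h_0(\tilde X_t)-h_0(\tilde Y_t)\}.
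$$

At time $T$ both coordinates are at $x$. Complete excursions from $x$ have mean zero sums, and they contribute zero by Wald's identity. Hence $g(y)-g(x)=\mathbb E_y[S]$ for all $y$. Under $\mathbb P_x$, it follows that

$$
\mathbb E[S\mid X_0,\dots,X_n]=\sum_{t=1}^{\min(n,T_x)}D(X_{t-1},X_t).
$$

If the CLT holds, this martingale is bounded in $L^2$. Thus $\pi(\sigma^2)/\pi(x)=\mathbb E_x\sum_{t<T_x}\sigma^2(X_t)=\mathbb E_x[S^2]<\infty$. ∎

### A.6 Proof of Theorem 8

The coupling preserves order, so two chains meet by the time the larger one hits zero. For $1\le t<\tau^\circ$, the pair $(X_t,Y_{t-1})$ has the form $(j+1,j)$. Its expected number of visits to $(j+1,j)$ is

$$
\sum_{t\ge1}\{\mathbb P(X_t>j)-\mathbb P(Y_{t-1}>j)\}=\lim_{t\to\infty}\mathbb P(X_t>j)=\rho^{j+1}.
$$

This gives Assumption 2 for $h\in L^1(\pi)$, and $m^\circ=1+\sum_j\rho^{j+1}=1/(1-\rho)$. Since $m^\circ\le m\le m^\circ+1$, the expected cost is asymptotic to $c/(1-\rho)$ as $\rho\uparrow1$.

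Write $\gamma(j)=g(j)-g(j-1)$ for $j\ge1$, and $\gamma(0)=0$. The Poisson equation becomes

$$
\gamma(j)-\rho\gamma(j+1)=2h_0(j),\qquad j\ge0,\tag{A.5}
$$

which determines $\gamma$. Conversely, any $\gamma\in L^1(\pi)$ with $\gamma(0)=0$ defines a function $h_0$ with mean zero through (A.5).

Let $\alpha=\mathbf 1(U=1)-\rho/2$ and $\beta=\mathbf 1(U=-1)-1/2$. The martingale increment from state $j$ is $D_j=\gamma(j+1)\alpha-\gamma(j)\beta$. By (1.2) and Lemma A.2,

$$
v(P,h)=(1-\rho)\sum_{j\ge0}\rho^j\,\mathbb E[D_j^2],\qquad\mathrm{var}(H)=\mathbb E[D_0^2]+\sum_{j\ge0}\rho^{j+1}\,\mathbb E[(D_{j+1}-D_j)^2].\tag{A.6}
$$

The ratios in the theorem are invariant under nonconstant affine transformations of $h$.

For the first part, take $\gamma(j)=\theta^j-1$, so that $2h_0(j)=(1-\rho\theta)\theta^j-(1-\rho)$. With $\xi=\theta\alpha-\beta$, we have $D_j=\theta^j\xi-(\alpha-\beta)$. For fixed $\rho$, as $\theta\uparrow\rho^{-1/2}$, (A.6) gives

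$$
v(P,h)=\frac{(1-\rho)\,\mathbb E[\xi^2]}{1-\rho\theta^2}+O(1),\qquad\mathrm{var}(H)=\frac{\rho(\theta-1)^2\,\mathbb E[\xi^2]}{1-\rho\theta^2}+O(1).
$$

Since $\mathbb E[\xi^2]$ has a positive limit, the ratio tends to

$$
\frac{1-\rho}{(1-\sqrt\rho)^2}=\frac{(1+\sqrt\rho)^2}{1-\rho}=\big(\sqrt{m^\circ}+\sqrt{m^\circ-1}\big)^2.
$$

This is asymptotic to $4/(1-\rho)$ as $\rho\uparrow1$, which gives the limit $c/4$.

For the second part, put $\varepsilon=1-\rho$, $b=2\rho/\varepsilon$ and $\gamma(j)=j^2+bj$. Then $2h_0(j)=\varepsilon j^2-\rho(1+b)$, and

$$
D_j=\gamma(j)(\alpha-\beta)+(2j+1+b)\alpha,\qquad D_{j+1}-D_j=(2j+1+b)(\alpha-\beta)+2\alpha.
$$

As $\varepsilon\downarrow0$, we have $\mathbb E[(\alpha-\beta)^2]\to1$. Also, for $J\sim\pi$, the variable $\varepsilon J$ converges with all its moments to a standard Exponential variable $E$. By (A.6),

$$
\varepsilon^4v(P,h)\to\mathbb E[(E^2+2E)^2]=56,\qquad\varepsilon^3\,\mathrm{var}(H)\to\mathbb E[(2E+2)^2]=20.
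$$

For $c=2$ the expected cost is asymptotic to $2/\varepsilon$, so $\mathrm{Ineff}_2/v(P,h)\to40/56=5/7$. ∎

### A.7 Proof of Proposition 9

Fix an integer $R>\max(1,1/\eta)$. Let $\mathbb X=\{o\}\cup\{j/R:j\in\mathbb Z,\ |j|\le R\}$, with $h(o)=0$ and $h(x)=x$ elsewhere. Define a kernel $P_0$ as follows.

- From $o$, move to $0$ with probability $1-1/R$, and otherwise to $\pm1/R$ with a fair sign.
- From $\pm j/R$ with $j\ge1$, move to $\pm\min(j+1,R)/R$ with a new fair sign.
- The state $0$ is absorbing.

Let $\pi(0)=1-1/R$ and $\pi(1)=\pi(-1)=1/(2R)$. For $0<\varepsilon<1$, set $P(x,\cdot)=(1-\varepsilon)P_0(x,\cdot)+\varepsilon\pi$, which is uniformly ergodic. Both kernels preserve $\pi$, and $P^t(o,\cdot)=P_0^t(o,\cdot)=\pi$ for $t\ge R$. Since $Ph=0$, we have $v(P,h)=\pi(h^2)=1/R$.

First couple two $P_0$-paths $(X_0,\dots,X_{R+1})$ and $(Y_0,\dots,Y_R)$ from $o$. With probability $1-1/R$, both move to $0$, so that $\tau=2$ and $H=0$. Otherwise neither moves to $0$, and we give $X_{t+1}$ and $Y_t$ the same sign for $t\ge1$. In that case $\tau=R+1$, and $H$ is the average of $R$ independent fair signs. This coupling has

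$$
X_{R+1}=Y_R,\qquad\mathbb E[\tau]<3,\qquad\mathbb E[H^2]=R^{-2}.
$$

The two path distributions under $P$ dominate $(1-\varepsilon)^{R+1}$ times those under $P_0$. Use the above coupling with probability $(1-\varepsilon)^{R+1}$. The two residual path distributions both have terminal marginal $\pi$, so they too can be coupled with $X_{R+1}=Y_R$. From that state, continue both paths with one common $P$-chain.

This is a coupling of two $P$-chains with $\tau\le R+1$ and $|H|\le2R$. It has $\mathbb E[H]=0=\pi(h)$, because $h(o)=0$ and $Ph=0$. As $\varepsilon\downarrow0$, the mean of $\tau$ has a limit below $3$, and $\mathrm{var}(H)/v(P,h)\to1/R<\eta$. Any sufficiently small $\varepsilon$ gives the result. ∎
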